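\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}

\title{Undecidability of Invertible Polynomial Changes of Bases:\\
Two-Mode Linearization, Triangular Forms and Conjugacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change-of-bases transformation rewrites a non-linear system in terms of
functions of its state. An invertible transformation loses no information and
adds no variables. We prove that three questions about invertible polynomial
transformations are undecidable, each for systems with rational coefficients in
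a fixed, large dimension. The first is whether a switched system with two modes,
or a loop with two branches, can be made affine. This is undecidable even when
the only non-linear term is a single square. The second is whether a single ODE,
or a loop with a single update, can be put in triangular form. The third is
whether two triangular ODEs of degree two are equivalent. Its discrete version
shows that the group of polynomial automorphisms of $\Q^n$ has an unsolvable
conjugacy problem for all large $n$.

The results hold for transformations with rational, real or complex
coefficients. The proofs reduce from Hilbert's tenth problem. They rest on the
fact that linear equations over Roberts' counterexample to Hilbert's fourteenth
problem can express differentiation. Linearization of a single ODE is shown to
be undecidable in the presence of symbolic parameters, and is left open without
them.
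\end{abstract}

\section{Introduction}

This paper studies the limits of automatic search for \emph{change-of-bases}
(CoB) transformations. Sankaranarayanan~\cite{San12} proposed analyzing a
non-linear continuous, discrete or hybrid system by finding a map $\alpha$ that
carries it to a simpler system, preferably an affine one. His procedure searches
among polynomials up to a degree chosen by the user. The resulting map may
forget part of the state, or it may introduce many new variables, and both have
a cost. He observes that conclusions about stability require restrictions on
$\alpha$, such as invertibility, and in his experiments the added variables can
overwhelm the subsequent analysis. The ideal transformation is therefore an
invertible polynomial change of variables.

We show that the existence of such a transformation cannot be decided. The
inputs have rational coefficients and a fixed number of variables, and no bound
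is placed on the degree of $\alpha$. We make three contributions.
\begin{itemize}
\item[(a)] \emph{Linearization.} It is undecidable whether a switched system
with two modes, or an unguarded loop with two branches, can be made affine by an
invertible polynomial transformation (Theorems~\ref{T:lin} and~\ref{T:loops}).
In our instances, one mode is linear and diagonal, and the other is affine
except for one term $y^2$. The problem is also undecidable for a single ODE with
symbolic parameters, when the transformation and the affine system may depend
polynomially on the parameters (Theorem~\ref{T:param}).
\item[(b)] \emph{Triangular forms.} It is undecidable whether a single ODE of
degree four, or a single invertible update, can be made triangular by such a
transformation (Theorems~\ref{T:tri} and~\ref{T:loops}). The same holds for the
block triangular, or \emph{solvable}, form.
\item[(c)] \emph{Equivalence.} It is undecidable whether such a transformation
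relates two given triangular ODEs of degree two (Theorem~\ref{T:equiv}). For all
large $n$, conjugacy in the group of polynomial automorphisms of $\Q^n$ is
undecidable, even for pairs of triangular automorphisms
(Corollary~\ref{C:conj}).
\end{itemize}

The trajectories of these systems perform no computation. The systems have no
guards, and each vector field or update has a closed-form solution in
exponential polynomials. The Diophantine problem is encoded in the degree of the
transformation. In case (a), adding the variable $y^2$ to a two-mode instance
always makes it affine, and what cannot be decided is whether one variable can
then be saved. The dimensions we obtain are very large, and we make no attempt
to reduce them.

\subsection{Motivating Examples}

\begin{example}\label{E:squares}
The loop $(x,y):=(x+y^2,\,y+1)$ sums squares. In~\cite{San12} it is linearized
by adding a variable for $y^2$. It can also be linearized with no new variable.
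The polynomial
\[ \tilde x=x-\tfrac16\,y(y-1)(2y-1) \]
is unchanged by the update, and $(x,y)\mapsto(\tilde x,y)$ has a polynomial
inverse. In the new variables the loop reads $(\tilde x,y):=(\tilde x,y+1)$.
\end{example}

\begin{example}\label{E:clock}
Consider a system over $(\xi_1,\xi_2,y,z)$ that switches between the modes
\[ (\dot\xi_1,\dot\xi_2,\dot y,\dot z)=(0,1,0,y^2)
\qquad\text{and}\qquad
(\dot\xi_1,\dot\xi_2,\dot y,\dot z)=(1,\xi_1,0,0). \]
The polynomial $h=\xi_2-\frac12\xi_1^2$ has derivative $1$ in the first mode and
$0$ in the second. It acts as a \emph{clock} for the time spent in the first
mode. Replacing $z$ by $z-y^2h$ removes the square. We will show that the
existence of a polynomial clock for affine modes is undecidable, and we will
build systems that can be simplified only if a clock exists.
\end{example}

\subsection{Related Work}

For a prescribed degree of $\alpha$ and of its inverse, each of our questions is
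a finite system of polynomial equations in unknown coefficients, and is
decidable over $\R$ or $\C$. Without a degree bound, positive results are known
in low dimension. Bass and Meisters~\cite{BM85} classified planar polynomial
flows up to polynomial changes of variables, and van den Essen~\cite{vdE92} gave
an algorithm that recognizes them. Barkatou, El Houari and El
Kahoui~\cite{BEE08} decide whether a locally nilpotent vector field in three
variables can be made triangular. Furter and Kraft~\cite{FK18} survey conjugacy
classes of polynomial automorphisms. Linearization by adding variables, now
often called super-linearization, is a different problem~\cite{BC23,HB25}. All
of our instances are super-linearizable.

Hilbert's tenth problem has been used to prove the undecidability of embedding
one affine variety into another~\cite{KC19}. Recent undecidability results for
systems concern Lyapunov stability~\cite{Kor26} and polyhedral
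invariants~\cite{Mon26}. We know of no earlier undecidability result for (a),
(b) or (c).

\paragraph{Discrete Systems:} Solvable updates were introduced by
Rodr\'{\i}guez-Carbonell and Kapur~\cite{RK04} for invariant generation. Frohn,
Hark and Giesl~\cite{FHG20} analyze the termination of triangular weakly
non-linear loops, which we simply call triangular. They extend their method to
loops that a polynomial automorphism puts in this form, and they show that this
larger class is semi-decidable. Our result (b) shows that it is not decidable.
Finitely generated matrix groups with an unsolvable conjugacy problem are
classical~\cite{Mil71}, but there the conjugator must lie in the chosen
subgroup. In (c), every polynomial automorphism is allowed.

\paragraph{Ingredients:} Our starting point is Roberts' ring of
invariants~\cite{Rob90}. Kuroda~\cite{Kur04} described its generators, and we
prove the small part of that description that we need. The encoding of a
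Diophantine equation $P=0$ by the operator
$P(v_1\partial_{v_1},\dots,v_m\partial_{v_m})$ is known from the theory of
linear PDEs~\cite{DL84,AP12}. Our task is to express this operator through first
integrals of affine vector fields. A'Campo-Neuen~\cite{ACN94} earlier turned
Roberts' example into a linear group action by adding variables, and
Derksen~\cite{Der93} merged several derivations into one. Theorem~\ref{T:tri}
uses the vector field behind Nagata's automorphism, which Bass~\cite{Bas84}
proved to be non-triangular.

\paragraph{Organization:} Section~\ref{S:clocks} proves that clocks for affine
systems are undecidable. Section~\ref{S:odes} treats continuous systems, and
Section~\ref{S:loops} treats discrete and hybrid systems.

\section{Clocks for Affine Systems}\label{S:clocks}

\subsection{Preliminaries: Systems and Transformations}

We identify a polynomial vector field $F$ with its Lie derivative
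$\sum_jF_j\,\partial_{x_j}$. A \emph{switched system} is a finite list of vector
fields, called modes. A \emph{loop} is a finite list of polynomial maps, called
updates or branches. Switching and branching are unconstrained.

A vector field or update is \emph{triangular} if its $j$th component is
$\lambda_jx_j+p_j(x_1,\dots,x_{j-1})$ with $\lambda_j$ constant. It is
\emph{solvable} if it has this form with the $x_j$ replaced by blocks of
variables and the $\lambda_j$ by constant matrices. Over $\C$, a linear change
of variables within each block makes a solvable system triangular.

A vector field is \emph{strictly triangular} if it is triangular with all
$\lambda_j=0$. We order monomials lexicographically, with later variables more
significant. A strictly triangular field $Q$ sends each monomial to a
combination of smaller ones. It is therefore \emph{locally nilpotent}: every
polynomial is killed by some power of $Q$.

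\begin{definition}
A polynomial map $\alpha:\C^n\to\C^n$ \emph{maps} the system $(F_i)$ to the
system $(G_i)$ if, for each $i$,
\[ J_\alpha F_i=G_i\circ\alpha\quad\text{(vector fields)},\qquad
\alpha\circ F_i=G_i\circ\alpha\quad\text{(updates)}, \]
where $J_\alpha$ is the Jacobian matrix. The map is \emph{linearizing} if all
the $G_i$ are affine. It is an \emph{automorphism over $\Q$} if it has rational
coefficients and a polynomial inverse. It is \emph{nonsingular} if $J_\alpha(0)$
is invertible.
\end{definition}

As in~\cite{San12}, $\alpha$ is linearizing exactly when the space
$V_\alpha=\operatorname{span}(1,\alpha_1,\dots,\alpha_n)$ is stable under every
mode, or under composition with every update.

By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat93}, every
recursively enumerable subset of $\N$ has the form
$\{c:\exists k\in\N^m,\ U(c,k)=0\}$ for an integer polynomial $U$. We may
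therefore fix $m$ and $d$ such that the following problem is undecidable: given
\[ P(k)=\sum_{a\in I}p_ak^a,\qquad I=\{0,\dots,d\}^m,\quad p_a\in\mathbb Z, \]
does $P$ have a root? Here and below, a \emph{root} means a root in $\N^m$.

\paragraph{Note:} In each reduction, a root of $P$ yields an automorphism over
$\Q$, while the absence of a root excludes every nonsingular map. Undecidability
thus holds for every class of transformations between these two. This includes
real and complex polynomial automorphisms, and also polynomial diffeomorphisms
of $\R^n$ whose inverse need not be polynomial.

\subsection{Differentiation through Linear Equations}

Roberts' vector field on the variables $x_1,x_2,x_3,s_1,s_2,s_3,v$ is
\[ \delta=x_1^3\partial_{s_1}+x_2^3\partial_{s_2}+x_3^3\partial_{s_3}
+(x_1x_2x_3)^2\partial_v . \]
Let $R$ be its kernel in $\Q[x,s,v]$. This ring contains the $x_i$ and
\begin{gather*}
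c_1=x_2^3s_3-x_3^3s_2,\qquad c_2=x_3^3s_1-x_1^3s_3,\qquad
c_3=x_1^3s_2-x_2^3s_1,\\
X=x_1v-x_2^2x_3^2s_1,\qquad Y=x_2v-x_1^2x_3^2s_2 .
\end{gather*}
We quote one fact about $R$; see also~\cite[Chapter~7]{Fre06}.

\begin{theorem}[Roberts~\cite{Rob90}]\label{T:roberts}
For each $i\in\{1,2,3\}$ and $k\in\N$, the ring $R$ contains an element
$X_{i,k}=x_iv^k+(\text{terms of lower degree in }v)$.
\end{theorem}

Grade the polynomial ring by $\mathbb Z^3$, with
\[ \deg x_i=e_i,\qquad \deg s_i=3e_i-(2,2,2),\qquad \deg v=0 . \]
The field $\delta$ is homogeneous for this grading, and also for the total
degree in $(s,v)$. Passing to a homogeneous component, we choose $X_{i,k}$ of
degree $e_i$ and of total degree $k$ in $(s,v)$. Then $X_{i,k}=x_iv^k$ at $s=0$.

For a monomial $\mu$ in $x$ and $s$, write $[\mu]\varphi$ for its coefficient in
$\varphi$. This is a polynomial in $v$ and in any further variables that are
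present. We let $\varphi$ represent the polynomial $[x_1]\varphi$. The following
two linear equations will implement the operator $\theta=v\partial_v$:
\begin{equation}\label{E:gadget}
Y\varphi=x_1\psi+x_3c_3\chi,\qquad\qquad x_3\varphi^+=x_1\chi+c_2\omega .
\end{equation}

\begin{lemma}\label{L:sound}
Let $\varphi$ be a complex polynomial, possibly involving further variables,
with $\delta\varphi=0$. Then $[1]\varphi$ does not depend on $v$. The first
equation of~\eqref{E:gadget} implies $[x_3]\chi=\theta[x_1]\varphi$, and the two
equations together imply $[x_1]\varphi^+=\theta[x_1]\varphi$.
\end{lemma}
\begin{proof}
The coefficients of $x_1^2x_2^2x_3^2$ and $x_1^3x_2^2x_3^2$ in $\delta\varphi=0$
give
\[ \partial_v[1]\varphi=0,\qquad
[x_2^2x_3^2s_1]\varphi=-\partial_v[x_1]\varphi . \]
Modulo $x_1$, the first equation reads $x_2v\varphi\equiv-x_2^3x_3s_1\chi$. Its
coefficient of $x_2^3x_3^2s_1$ gives $[x_3]\chi=\theta[x_1]\varphi$. The
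coefficient of $x_1x_3$ in the second equation gives $[x_1]\varphi^+=[x_3]\chi$.
\end{proof}

The equations also have enough solutions inside $R$.

\begin{lemma}\label{L:complete}
Let $k\in\N$, $\varphi=X_{1,k}$ and $\varphi^+=k\varphi$. Then~\eqref{E:gadget}
has a solution $\psi,\chi,\omega\in R$. Moreover,
\[ x_1X_{1,k}-x_1^2\in(X-x_1)R+c_2R . \]
\end{lemma}
\begin{proof}
\emph{Step 1: the kernel $S$ of $\delta$ in $\Q[x,s]$ is $\Q[x,c]$.}
After inverting $x_1$, we may use $(x,c_2,c_3,s_1)$ as coordinates, and $\delta$
becomes $x_1^3\partial_{s_1}$. So every element of $S$ lies in $\Q[x,c]$ after
multiplication by a power of $x_1$. It remains to check that an element of
$\Q[x,c]$ that is divisible by $x_1$ in $\Q[x,s]$ is divisible by $x_1$ in
$\Q[x,c]$. Modulo $x_1$, the elements $x_2,x_3,c_1,c_2$ are algebraically
independent. Hence the relations among $x_2,x_3,c_1,c_2,c_3$ modulo $x_1$ are
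the multiples of the irreducible relation $x_2^3c_2+x_3^3c_3$. This expression
equals $-x_1^3c_1$, which proves the claim.

\emph{Step 2: three homogeneous components of $R$.}
Put $\gamma=c_1c_2c_3$. The product $x^ac^b$ has degree $a+|b|(1,1,1)-3b$. If
this degree is $g$, then $|a|=g_1+g_2+g_3$, the entries of $g-a$ are congruent
to one another modulo $3$, and $g-a$ determines $b$ up to a multiple of
$(1,1,1)$. Checking the six vectors $a$ with $|a|=2$ gives the middle column of
the following table, in which spans are taken over $\Q[\gamma]$.
\[
\begin{array}{|c|l|l|}
\hline
g & S_g\text{ is spanned by} & R_g\text{ is spanned by }(j\in\N)\\
\hline
(1,1,0) & x_1x_2,\ \ x_3^2c_3 & x_1X_{2,j},\ \ x_3c_3X_{3,j}\\
(1,0,1) & x_1x_3,\ \ x_2^2c_2 & x_1X_{3,j},\ \ x_2c_2X_{2,j}\\
(2,0,0) & x_1^2,\ \ x_2x_3c_2c_3 & x_1^2,\ \ (X-x_1)X_{1,j},\ \ x_2c_2c_3X_{3,j}\\
\hline
\end{array}
\]
The leading coefficient in $v$ of an element of $R_g$ lies in $S_g$. The leading
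terms of the elements in the last column are the generators of $S_g$ multiplied
by all powers of $v$. The last column therefore follows by induction on the
degree in $v$.

\emph{Step 3: the identities.}
Since $Y\varphi\in R_{(1,1,0)}$, the first row provides $\psi\in R$ and
$\chi\in R_{e_3}$ that solve the first equation. Lemma~\ref{L:sound} gives
$[x_3]\chi=kv^k$. By the second row, and because $c_2$ divides $\gamma$,
\[ x_3\varphi^+-x_1\chi=\sum_ja_jx_1X_{3,j}+c_2\omega
\qquad(a_j\in\Q,\ \omega\in R). \]
The coefficient of $x_1x_3$ is $0$ on the left and $\sum_ja_jv^j$ on the right.
So all the $a_j$ vanish, and the second equation holds. By the third row,
$x_1X_{1,k}\in ax_1^2+(X-x_1)R+c_2R$ for some $a\in\Q$. Setting $s=0$ and $v=1$
shows that $a=1$.
\end{proof}

\subsection{From Diophantine Equations to Clocks}

\begin{definition}
Let $L_0,\dots,L_\ell$ be vector fields. A \emph{clock} for this list is a
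polynomial $h$ with rational coefficients such that $L_0h=1$ and $L_ih=0$ for
$i\ge1$. The list is \emph{stalled} if every complex polynomial $h$ with
$L_ih=0$ for all $i\ge1$ satisfies $(L_0h)(0)=0$.
\end{definition}

\begin{lemma}\label{L:nonlinear}
From $P$ one can compute a list of strictly triangular vector fields over $\Q$
that has a clock if $P$ has a root, and is stalled otherwise.
\end{lemma}
\begin{proof}
Take $m$ copies of Roberts' variables, marked by superscripts $(1),\dots,(m)$,
and put $\mathbf x=\prod_jx_1^{(j)}$. Consider the following homogeneous linear
system. Its unknowns are required to be polynomials killed by every
$\delta^{(j)}$.
\begin{enumerate}
\item[(i)] There is an unknown $\varphi_a$ for each $a\in I$. Whenever $a$ and
$a+e_j$ lie in $I$, impose~\eqref{E:gadget} in the $j$th copy, with
$\varphi=\varphi_a$, $\varphi^+=\varphi_{a+e_j}$ and fresh unknowns
$\psi,\chi,\omega$.
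\item[(ii)] Impose $\sum_{a\in I}p_a\varphi_a=0$.
\item[(iii)] With further unknowns $r,\mu_j,\nu_j$, impose
\[ \mathbf x\,\varphi_0=\mathbf x^2r+
\sum_{j=1}^m\Bigl(\bigl(X^{(j)}-x_1^{(j)}\bigr)\mu_j+c_2^{(j)}\nu_j\Bigr). \]
\end{enumerate}

Suppose that $P(k)=0$. Put $\varphi_0=\prod_jX^{(j)}_{1,k_j}$ and
$\varphi_a=k^a\varphi_0$. Then (ii) holds. To solve (i), apply
Lemma~\ref{L:complete} in the $j$th copy and multiply by $k^a$ and the remaining
factors of $\varphi_0$. Multiplying the $m$ congruences given by the last part
of that lemma solves (iii) with $r=1$.

Suppose instead that $P$ has no root, and take any complex solution. Let
$\bar\varphi_a\in\C[v^{(1)},\dots,v^{(m)}]$ be the coefficient of $\mathbf x$ in
$\varphi_a$, viewed as a polynomial in all the variables $x$ and $s$. By
Lemma~\ref{L:sound}, $\bar\varphi_{a+e_j}=\theta^{(j)}\bar\varphi_a$. Thus (ii)
gives $P(\theta^{(1)},\dots,\theta^{(m)})\bar\varphi_0=0$. This operator
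multiplies the monomial with exponent vector $k$ by $P(k)\ne0$, so
$\bar\varphi_0=0$. Now take the coefficient of $\mathbf x^2$ in (iii) and set
every $v^{(j)}$ to $1$. This shows that $r$ vanishes at $x=s=0$,
$v=(1,\dots,1)$. By Lemma~\ref{L:sound}, $r$ is constant on $x=s=0$. Hence
$r(0)=0$.

Finally, write the system as $\sum_jb_{ij}f_j=0$, where the $f_j$ enumerate the
unknowns and $f_0=r$. Add a variable $w_j$ for each unknown. Let
$L_0=\partial_{w_0}$, and let the other fields be the $\delta^{(j)}$ together
with $\sum_jb_{ij}\partial_{w_j}$ for each equation $i$. All are strictly
triangular in the order $x$, $(s,v)$, $w$. A solution with $r=1$ gives the clock
$\sum_jf_jw_j$. Conversely, if $h$ is killed by the fields other than $L_0$,
then $f_j=(\partial_{w_j}h)|_{w=0}$ is a solution, and $(L_0h)(0)=r(0)$.
\end{proof}

\subsection{Making the Vector Fields Affine}

To remove the non-linear terms, we store a polynomial in the state and recover
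an old variable by evaluating it.

\begin{lemma}\label{L:lift}
Let $L_0,\dots,L_\ell$ be strictly triangular fields over $\Q$ in three
consecutive blocks of variables $(\xi,\eta,\zeta)$. Assume that each $L_i\xi$ is
affine in $\xi$, and that $L_i\eta=g_i(\xi)$ has degree at most $e$. One can
compute a list of strictly triangular fields in variables $(\xi,W,\zeta)$ whose
$(\xi,W)$ components are affine. If the old list has a clock, so does the new
one. If the old list is stalled, so is the new one.
\end{lemma}
\begin{proof}
Replace each variable $\eta_b$ by the coefficients of a polynomial $W_b(Z)$ of
degree at most $e$, where $Z$ is a formal copy of $\xi$. Define
$\pi(\xi,W,\zeta)=(\xi,W(\xi),\zeta)$. This map is surjective and fixes the
origin.

Let $\tilde L_i$ act on $\xi$ and $\zeta$ as $L_i$ does, with $\eta=W(\xi)$, and
on $W$ by
\[ \dot W=g_i(Z)-(L_iW)(Z). \]
Here $L_iW$ is the Lie derivative of $W$ along the affine $\xi$ part of $L_i$,
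so it has degree at most $e$. The chain rule gives
$\tilde L_i(W(\xi))=g_i(\xi)$, and hence
$\tilde L_i(h\circ\pi)=(L_ih)\circ\pi$ for all $h$.

Append to the list all the fields
\[ \dot W_b=(Z_a-\xi_a)\,\mu(Z), \]
where $\mu$ is a monomial of degree less than $e$ and all other components are
zero. For fixed $\xi$, these are constant fields that span $\{W:W(\xi)=0\}$. A
polynomial is therefore killed by all of them exactly when it has the form
$h\circ\pi$. The claims about clocks and stalling follow.

The $(\xi,W)$ components are visibly affine. All the fields are strictly
triangular if the coefficients of each $W_b$ are listed in decreasing order of
their monomials.
\end{proof}

\begin{theorem}\label{T:clock}
There are fixed integers $M,\ell$ and an algorithm that computes from $P$ a list
$L_0,\dots,L_\ell$ of affine, strictly triangular vector fields on $\Q^M$. The
list has a clock if $P$ has a root, and is stalled otherwise.
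\end{theorem}
\begin{proof}
Apply Lemma~\ref{L:lift} to the list of Lemma~\ref{L:nonlinear}, with $\xi=x$,
$\eta=(s,v)$ and $\zeta=w$. In the result, the $w$ components depend only on
$(x,W)$. Apply the lemma again with $\xi=(x,W)$, $\eta=w$ and $\zeta$ empty. The
coefficients of $P$ occur only as constants in (ii), so both degree bounds can
be chosen in terms of $m$ and $d$ alone. Then $M$ and $\ell$ depend only on $m$
and $d$.
\end{proof}

\paragraph{Note:} From now on, $L_0,\dots,L_\ell$ are the fields of
Theorem~\ref{T:clock}, in the variables $\xi=(\xi_1,\dots,\xi_M)$.

\section{Invertible Transformations for ODEs}\label{S:odes}

\subsection{Twisting by a Clock}

Suppose that the variables carry integer weights. The \emph{Euler field} $E$
multiplies each polynomial of weight $\lambda$ by $\lambda$, and the ring
automorphism $2^E$ multiplies it by $2^\lambda$.

\begin{lemma}\label{L:jordan}
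Let $Q$ be a locally nilpotent field that commutes with $E$, and let
$\lambda\in\mathbb Z$. For a polynomial $f$, the following are equivalent:
\emph{(1)} $(E+Q)f=\lambda f$; \emph{(2)} $2^E\exp(Q)f=2^\lambda f$; \emph{(3)}
$f$ has weight $\lambda$ and $Qf=0$. Any space of polynomials that is stable
under $E+Q$ is stable under $E$ and $Q$.
\end{lemma}
\begin{proof}
The polynomials of weight $\lambda$ form the generalized eigenspace of $E+Q$ for
$\lambda$, and of $2^E\exp(Q)$ for $2^\lambda$. Moreover, $\exp(Q)-1$ is $Q$
times an invertible operator that commutes with $Q$. This proves the
equivalence. A stable space contains the generalized eigencomponents of each of
its elements, which proves the last claim.
\end{proof}

Introduce variables $u_0,\dots,u_\ell$ that are constant in time, and put
\[ N=\sum_{i=0}^{\ell}u_iL_i . \]
This field is strictly triangular in $(u,\xi)$ and has degree at most two. Give
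$u$ and $\xi$ weight zero, and add variables $\eta$ with nonzero integer
weights. Let $\Delta$ be a locally nilpotent field over $\Q$ in $\eta$ alone. We
assume that $\Delta$ commutes with $E$, and that its components are homogeneous
polynomials of a common ordinary degree $e\ge1$. Define
\[ Q_\Delta=N+u_0\Delta,\qquad D_\Delta=E+Q_\Delta,\qquad D_0=E+N . \]
The field $Q_\Delta$ is a sum of commuting locally nilpotent fields, so
Lemma~\ref{L:jordan} applies to it.

\begin{lemma}\label{L:twist}
\emph{(a)} If $P$ has a root, there is an automorphism
$(u,\xi,\eta)\mapsto(u,\xi,\tilde\eta)$ over $\Q$ such that $\tilde\eta_j$ has
the weight of $\eta_j$ and $Q_\Delta\tilde\eta_j=0$. It maps $D_\Delta$ to
$D_0$.

\emph{(b)} Suppose that $P$ has no root. Let $f$ have weight $\lambda\ne0$ and
satisfy $Q_\Delta f=0$. Then the linear part of $f$ at the origin is a linear
form in $\eta$, of weight $\lambda$, that is killed by $\Delta$.
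\end{lemma}
\begin{proof}
(a) A clock $h(\xi)$ satisfies $Nh=u_0$. Put
\[ \tilde\eta_j=\sum_{i\ge0}\frac{(-h)^i}{i!}\,\Delta^i\eta_j . \]
The sum is finite and has the weight of $\eta_j$. Replacing $-h$ by $h$ gives
the inverse map. Differentiating term by term shows that
$N\tilde\eta_j=-u_0\Delta\tilde\eta_j$.

(b) We first show that, for $q,r\in\C[u,\xi]$,
\begin{equation}\label{E:key}
Nq+u_0r=0\quad\text{implies}\quad r(0)=0 .
\end{equation}
Let $q_0,r_0$ be the restrictions to $u=0$. The terms linear in $u$ give
$L_0q_0=-r_0$ and $L_iq_0=0$ for $i\ge1$. Since the list is stalled, $r(0)=0$.

Now let $f_i$ be the part of $f$ of ordinary degree $i$ in $\eta$. We have
$f_0=0$ because $\lambda\ne0$. Write $f_1=\sum_jr_j(u,\xi)\eta_j$, so that the
linear part of $f$ is $\sum_jr_j(0)\eta_j$. The part of $Q_\Delta f=0$ of degree
$e$ in $\eta$ is
\[ Nf_e+u_0\sum_jr_j\,\Delta\eta_j=0 . \]
Applying~\eqref{E:key} to the coefficient of each monomial in $\eta$ yields
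$\sum_jr_j(0)\Delta\eta_j=0$.
\end{proof}

\subsection{Equivalence of ODEs}

\begin{theorem}\label{T:equiv}
From $P$ one can compute two triangular ODEs of degree at most two and of fixed
dimension, differing in one monomial, with the following properties. If $P$ has
a root, an automorphism over $\Q$ maps the first to the second. Otherwise, no
nonsingular map does. Hence their equivalence is undecidable.
\end{theorem}
\begin{proof}
Take $\eta=(y,z)$ with weights $(1,1)$, and $\Delta=y\partial_z$. The systems
$D_\Delta$ and $D_0$ share the equations of $N$ and $\dot y=y$. Their last
equations are $\dot z=z+u_0y$ and $\dot z=z$. If $P$ has a root, apply
Lemma~\ref{L:twist}(a).

Suppose that $P$ has no root and that $\alpha$ maps $D_\Delta$ to $D_0$. The
last two components of $\alpha$ satisfy $D_\Delta f=f$. By Lemmas~\ref{L:jordan}
and~\ref{L:twist}(b), both have linear parts proportional to $y$. So
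$J_\alpha(0)$ is singular.
\end{proof}

\subsection{Triangular Forms}

In the next problem the target system is not given. We must exclude all
triangular targets at once.

\begin{theorem}\label{T:tri}
From $P$ one can compute an ODE of degree four and of fixed dimension with the
following properties. If $P$ has a root, an automorphism over $\Q$ maps it to a
triangular ODE of degree at most two. Otherwise, no nonsingular map takes it to
any solvable ODE. Hence the existence of a triangular form, or of a solvable
form, is undecidable.
\end{theorem}
\begin{proof}
Take $\eta=(y_1,y_2,y_3)$ with weights $(-1,1,3)$, and
\[ \Delta=(y_1y_3-y_2^2)\,(y_1\partial_{y_2}+2y_2\partial_{y_3}). \]
The second factor is locally nilpotent and kills the first, so $\Delta$ is
locally nilpotent. It preserves weights, and its components are cubic forms. The
required ODE is $D_\Delta$. If $P$ has a root, Lemma~\ref{L:twist}(a) maps it to
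the triangular system $D_0$.

Suppose that $P$ has no root and that a nonsingular $\alpha$ maps $D_\Delta$ to
a solvable field $G$. After a complex linear change of variables, we may assume
that $Gt_j=\lambda_jt_j+g_j(t_1,\dots,t_{j-1})$. The origin is an equilibrium of
$D_\Delta$, so the Jacobian of $G$ at $\alpha(0)$ is similar to that of
$D_\Delta$ at the origin. Thus the $\lambda_j$ are $0,\dots,0,-1,1,3$ in some
order.

Let $j$ be the first index with $\lambda_j>0$. On $\C[t_1,\dots,t_{j-1}]$, the
field $G$ sends a monomial $t^a$ to $(\sum_ia_i\lambda_i)t^a$ plus smaller
monomials, and $\sum_ia_i\lambda_i\le0$. By induction on the monomial order,
$G-\lambda_j$ is surjective on this ring. Choose $q$ in it with
$(G-\lambda_j)q=-g_j$, and put
\[ f=(t_j+q)\circ\alpha . \]
Then $D_\Delta f=\lambda_jf$. The differential of $t_j+q$ vanishes nowhere, so
$f$ has a nonzero linear part. By Lemmas~\ref{L:jordan} and~\ref{L:twist}(b),
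this linear part is a multiple of $y_2$ or of $y_3$ and is killed by $\Delta$.
But $\Delta y_2\ne0$ and $\Delta y_3\ne0$, a contradiction.
\end{proof}

\subsection{Linearization with Two Modes}

We now pack the fields $L_i$ into a single affine field. A second, diagonal mode
serves to separate them again.

\begin{theorem}\label{T:lin}
From $P$ one can compute a switched system $(A,B)$ of fixed dimension such that
$A$ is linear and diagonal, and $B$ is strictly triangular and affine except for
one equation $\dot z=y^2$. If $P$ has a root, the system has a linearizing
automorphism over $\Q$. Otherwise, it has no nonsingular linearizing map. Hence
invertible linearization of systems with two modes is undecidable.
\end{theorem}
\begin{proof}
\emph{Construction.} For $1\le j\le M$, put $d_j=j(\ell+1)$. The state consists
of $\tau$, $y$, $z$ and the coefficients of $M$ polynomials
\[ \Xi_j(T)=\sum_{k=0}^{d_j}\Xi_{j,k}T^k . \]
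Define the following affine fields, whose unlisted components are zero:
\[
\begin{array}{lll}
\Theta: & \dot\tau=1,\quad \dot\Xi=-d\Xi/dT, & \\[2pt]
\hat L_i: & \dot\Xi_j=T^i\,(L_i\xi_j)(\Xi(T))\ \text{ for all }j & (0\le i\le\ell),\\[2pt]
\Phi_{j,q}: & \dot\Xi_j=(T-\tau)\,q(T) & (q\in\Q[T],\ \deg q<d_j).
\end{array}
\]
The field $\hat L_i$ is well defined because $L_i\xi_j$ is affine in
$\xi_1,\dots,\xi_{j-1}$, so its right-hand side has degree less than $d_j$. Put
\[ B=\Theta+\bigl(\hat L_0+y^2\partial_z\bigr)+\sum_{i=1}^{\ell}\hat L_i
+\sum_{j=1}^M\Phi_{j,T^{d_j-1}} . \]
This field is strictly triangular if we list $\tau$ first, then the $\Xi_{j,k}$
by increasing $j$ and decreasing $k$, and then $y$ and $z$. Let $A$ be the Euler
field for the weights
\[ \tau:3,\qquad \Xi_{j,k}:-3k,\qquad y:1,\qquad z:2 . \]
The displayed summands of $B$ raise weights by $-3$, $0$, $3i$ and $3d_j$,
respectively. These are distinct multiples of $3$.

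Let $\pi(\tau,\Xi,y,z)=(\tau,\Xi(\tau),y,z)$. By the chain rule, $\pi$ carries
$\Theta$ to $\partial_\tau$, each $\hat L_i$ to $\tau^iL_i$, and each
$\Phi_{j,q}$ to zero.

\emph{Suppose that $P$ has a root.} Let $h$ be a clock. The polynomial
$h(\Xi(\tau))$ has weight $0$, and its derivative along $B$ is $1$. Hence
$\tilde z=z-y^2h(\Xi(\tau))$ satisfies $A\tilde z=2\tilde z$ and $B\tilde z=0$.
Replacing $z$ by $\tilde z$ is a linearizing automorphism.

\emph{Suppose that $P$ has no root,} and let $\alpha$ be nonsingular and
linearizing. The space $V_\alpha$ is stable under $A$, so it is graded by
weight. Truncation after the linear terms preserves weights, and maps $V_\alpha$
isomorphically onto the affine functions. Since $z$ is the only variable whose
weight is $2$ modulo $3$, the part of $V_\alpha$ in such weights is a line
$\C f$. We may take $f$ of weight $2$ with linear part $z$.

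The field $B$ preserves $V_\alpha$ and preserves weights modulo $3$, so it
preserves this line. It is locally nilpotent, so $Bf=0$. Its summands shift
weights by distinct amounts, and therefore each of them kills $f$.

A direct computation gives $[\Theta,\Phi_{j,q}]=\Phi_{j,q'}$. Thus every
$\Phi_{j,q}$ kills $f$. For fixed $\tau$, these fields span the directions in
which $\Xi(\tau)$ is unchanged, so $f=g\circ\pi$ for a polynomial
$g(\tau,\xi,y,z)$. The remaining summands give
\[ \partial_\tau g=0,\qquad L_ig=0\ \ (i\ge1),\qquad (L_0+y^2\partial_z)g=0 . \]
Since $g$ has weight $2$, we can write $g=r(\xi)z+h(\xi)y^2$, where $r(0)=1$.
Then $L_ih=0$ for $i\ge1$ and $(L_0h)(0)=-1$. This is impossible for a stalled
list.
\end{proof}

\begin{corollary}\label{C:degree}
Let $n$ be the dimension in Theorem~\ref{T:lin}. Each system in that theorem has
a linearizing polynomial embedding into dimension $n+1$, and it is undecidable
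whether it has one into dimension $n$. No computable function of the system
bounds the least degree of a linearizing automorphism, when one exists.
\end{corollary}
\begin{proof}
Adjoining $y^2$ gives the embedding, since $Ay^2=2y^2$ and $By^2=0$. An
embedding into dimension $n$ is nonsingular, so one exists exactly when $P$ has
a root. For a given degree, the existence of a complex linearizing map with
constant nonzero Jacobian determinant is decidable by elimination. A computable
degree bound would therefore decide whether $P$ has a root.
\end{proof}

\subsection{Linearization with Parameters}

Consider an ODE $\dot x=F(u,x)$ with constant parameters $u$. A polynomial map
$\alpha=(u,\beta(u,x))$ \emph{linearizes it with parameters} if
$\dot\beta=H(u)\beta+b(u)$, for a matrix $H$ and a vector $b$ of polynomials in
$u$.

\begin{theorem}\label{T:param}
From $P$ one can compute an ODE with parameters, of total degree three and with
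fixed numbers of states and parameters, that has the following properties. If
$P$ has a root, an automorphism over $\Q$ linearizes it with parameters.
Otherwise, no nonsingular map does.
\end{theorem}
\begin{proof}
Take $\eta=(y,z)$ with weights $(1,2)$ and $\Delta=y^2\partial_z$. Regard
$D_\Delta$ as an ODE with parameters $u$. Since $D_0$ is affine in the state,
Lemma~\ref{L:twist}(a) proves the first claim.

Suppose that $P$ has no root and that a nonsingular map $(u,\beta)$ linearizes
$D_\Delta$ with parameters. Let $V$ be the $\C[u]$-module spanned by $1$ and the
$\beta_j$. By nonsingularity, these elements are a basis, and setting $u=0$ and
truncating identifies $V/(u)V$ with the affine functions of the state. The
module $V$ is stable under $D_\Delta$, and hence under $E$ and $Q_\Delta$ by
Lemma~\ref{L:jordan}. Its part of weight $2$ is a direct summand, and has rank
one because $z$ is the only variable of weight $2$. A projective module of rank
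one over $\C[u]$ is free. Let $f$ be a generator; its linear part is a nonzero
multiple of $z$.

Now $Q_\Delta f=a(u)f$ for some polynomial $a$. Local nilpotency forces $a=0$.
Lemma~\ref{L:twist}(b) then gives $\Delta z=0$, a contradiction.
\end{proof}

\section{Invertible Transformations for Discrete and Hybrid Systems}\label{S:loops}

\subsection{Simple Loops}

The vector fields above are built from diagonal and locally nilpotent parts.
Exponentiating these parts produces polynomial updates with rational
coefficients.

\begin{theorem}\label{T:loops}
Each of the following questions is undecidable for unguarded loops of fixed
dimension and bounded degree whose updates are automorphisms over $\Q$.
\begin{enumerate}
\item Does a transformation map one given triangular update to another?
\item Does a transformation map a given update to a triangular one? To a
solvable one?
\item Does a transformation linearize a loop with two branches, one linear and
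diagonal, the other affine except for one assignment $z:=z+y^2$?
\end{enumerate}
The transformations may range over any class of nonsingular polynomial maps that
contains the automorphisms over $\Q$.
\end{theorem}
\begin{proof}
Define the automorphism $F_\Delta$ by $f\circ F_\Delta=2^E\exp(Q_\Delta)f$, and
define $F_0$ in the same way from $N$. Their degrees are bounded in terms of
$M$. If $P$ has a root, the automorphism of Lemma~\ref{L:twist}(a) maps
$F_\Delta$ to $F_0$, which is triangular. For the first two questions, it
remains to treat the case where $P$ has no root.

(1) Take $\Delta$ as in Theorem~\ref{T:equiv}. Both updates are triangular, with
last assignments $z:=2z+2u_0y$ and $z:=2z$. If $\alpha$ maps $F_\Delta$ to
$F_0$, its last two components satisfy $f\circ F_\Delta=2f$. By
Lemmas~\ref{L:jordan} and~\ref{L:twist}(b), their linear parts are proportional
to $y$. So $\alpha$ is singular at the origin.

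(2) Take $\Delta$ as in Theorem~\ref{T:tri}. Suppose that a nonsingular $\alpha$
maps $F_\Delta$ to a solvable update $G$, which we may take to be
$t_j:=\kappa_jt_j+g_j(t_1,\dots,t_{j-1})$. Comparing Jacobians at the fixed
point $0$ shows that the $\kappa_j$ are $1,\dots,1,\frac12,2,8$ in some order.
Let $j$ be the first index with $\kappa_j>1$. On $\C[t_1,\dots,t_{j-1}]$,
composition with $G$ is triangular for the monomial order, with diagonal entries
in $(0,1]$. So there is a polynomial $q$ in this ring with
$q\circ G-\kappa_jq=-g_j$. Then $f=(t_j+q)\circ\alpha$ has a nonzero linear part
and satisfies $f\circ F_\Delta=\kappa_jf$. By Lemma~\ref{L:jordan}, it has
weight $1$ or $3$ and is killed by $Q_\Delta$. This contradicts
Lemma~\ref{L:twist}(b), as before.

(3) With $A$ and $B$ as in Theorem~\ref{T:lin}, take the two updates that act on
polynomials as $2^A$ and $\exp(B)$. They have the stated form. A space of
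polynomials is stable under $2^A$ exactly when it is stable under $A$. It is
stable under $\exp(B)$ exactly when it is stable under $B$, because the
exponential and logarithm series terminate on each polynomial. The loop and the
switched system therefore have the same linearizing maps.
\end{proof}

\begin{corollary}\label{C:conj}
For all sufficiently large $n$, it is undecidable whether two triangular
polynomial automorphisms of $\Q^n$ are conjugate. This holds for conjugacy in
any group that contains the triangular automorphisms over $\Q$ and is contained
in the polynomial automorphisms of $\C^n$.
\end{corollary}
\begin{proof}
In part (1) of Theorem~\ref{T:loops}, a root of $P$ yields the conjugator
$z\mapsto z-hy$, which is triangular. To increase the dimension, append zero
fields to the list $L_0,\dots,L_\ell$. Each adds one variable $u_i$, and affects
neither clocks nor stalling.
\end{proof}

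\subsection{Hybrid Systems}

For hybrid systems, the framework of~\cite{San12} allows a separate
transformation at each location. A linearization must make both the flows and
the resets affine. This extra freedom does not restore decidability.

\begin{corollary}
For hybrid systems with two locations, identity resets and no guards, in a fixed
dimension, it is undecidable whether there is a linearization that uses a
polynomial automorphism at each location.
\end{corollary}
\begin{proof}
Give the locations the flows $A$ and $B$ of Theorem~\ref{T:lin}, and connect
them in both directions by identity resets. A linearizing automorphism of
$(A,B)$ can be used at both locations. Conversely, let $\alpha_1,\alpha_2$ form
a linearization. Since the abstract resets are affine, each of these maps is an
affine function of the other. Hence $V_{\alpha_1}=V_{\alpha_2}$ is stable under
both $A$ and $B$, and $\alpha_1$ linearizes the switched system.
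\end{proof}

\section{Conclusion and Future Directions}

We have shown that no algorithm decides the existence of an invertible
polynomial change of bases for three goals: linearizing two modes,
triangularizing one system, and matching two given systems. For these goals, the
degree limit that a user supplies to a template search cannot be replaced by a
computed one.

The main case we leave open is the linearization of one ODE without parameters,
or of one update. Our reduction relies on a ring of first integrals that is not
finitely generated, and a single affine system never has such a ring, so this
case appears to need a different idea. It also remains to find the least
dimension in which each of the three problems becomes undecidable, and to settle
the corresponding questions for birational transformations.

\end{document}
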